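# Design-Free Asymptotics for the Dispersion Parameter of a Generalized Linear Mixed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the maximum likelihood estimator of the dispersion parameter in a generalized linear mixed model behaves asymptotically as if the fixed and random effects were known, whatever the arrangement of the random effects. With $N$ observations, the number of random effects may be as large as $N^{1-\varepsilon}$, and full rank spatial effects are also allowed. Nested, crossed, sparse and unbalanced designs are covered by one theorem, as are Gaussian, Gamma, Inverse Gaussian, Tweedie and Negative Binomial responses. The other parameters may be unidentified or on the boundary. We obtain asymptotic normality of the global maximizer, a chi-squared limit for the likelihood ratio and asymptotic orthogonality. Neither exponent in the design condition can be improved.

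## 1 Introduction

We prove that the dispersion parameter of a generalized linear mixed model has precise asymptotics that do not depend on the random effects design. Our starting point is Bhaskaran & Wand (2022). For $m$ independent groups of average size $n$, with all group sizes diverging and $n/m\to0$, they found that the dispersion estimator has the same limit distribution as in a model without random effects. We show that this is a general law, and we locate the point at which it fails.

Earlier theory for non-Gaussian responses proceeds one design at a time. Jiang *et al.* (2022) and Maestrini *et al.* (2024) treat two-level models. Gao *et al.* (2026) remove the restriction on $n/m$ for random intercept models with canonical link. They include the dispersion parameter, and their result concerns a suitable root of the likelihood equations. These articles use Laplace expansions of low-dimensional integrals, one for each group. Crossed random effects destroy that factorization. For such models see Jiang (2013, 2025), and for the Gaussian case see Lyu *et al.* (2024) and Jiang *et al.* (2025). Theory for general designs exists for linear mixed models (e.g. Jiang, 1996; Ekvall & Bottai, 2025), where the likelihood is explicit. We know of no corresponding result on the dispersion parameter for other responses.

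A separate literature treats the effects as fixed. Maximum likelihood then has a non-negligible bias once their number reaches order $N^{1/2}$, and modified estimators are needed (e.g. Sartori, 2003; Bonhomme *et al.*, 2024). Our theorem says that the ordinary mixed model likelihood needs no modification up to order $N^{1-\varepsilon}$.

The proof uses no Laplace expansion, and it does not establish consistency of the other estimators. We construct a statistic that tracks the complete data log-likelihood ratio for the dispersion under two parameter values at once: the true value and an arbitrary competitor. A change of measure then shows that all competitors with high likelihood agree about the dispersion. The construction builds on the sample-split Taylor estimators of Koltchinskii & Li (2023).

Section 2 sets out the model and Section 3 states the main theorem. Section 4 gives confidence intervals. Section 5 lets the number of parameters diverge for Gaussian and Gamma responses, and Section 6 concerns sharpness. Proofs of the theorems are in the supplement.

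## 2 Model Description and Maximum Likelihood Estimation

Let $f(y;t,\phi)$ be a density or probability mass function with linear predictor $t\in\mathbb R$ and dispersion $\phi$ in a compact interval $\Phi\subset(0,\infty)$. Its mean is $\mu(t)$ and its variance is $V(t,\phi)$. For each $\phi$ it is a linear exponential family, so that

$$\partial_t\log f(y;t,\phi)=\{y-\mu(t)\}\,\mu'(t)/V(t,\phi).\tag{1}$$

Write $s\equiv\partial_\phi\log f$ and $\iota(t,\phi)\equiv E(s^2)$. Table 1 lists the main examples. All may be used with the log link, and the Gaussian also with the identity link. We do not use the canonical links of the Gamma and Inverse Gaussian families. Those require a negative linear predictor, which normal random effects cannot guarantee.

| family | $V$ | $\iota$ |
|---|---|---|
| Gaussian | $\phi$ | $1/(2\phi^2)$ |
| Gamma | $\phi\mu^2$ | $\{\mathrm{trigamma}(1/\phi)-\phi\}/\phi^4$ |
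| Inverse Gaussian | $\phi\mu^3$ | $1/(2\phi^2)$ |
| Tweedie, known $1<p<2$ | $\phi\mu^p$ | depends on $t$ |
| Negative Binomial | $\mu+\phi\mu^2$ | depends on $t$ |

*Table 1: Response families, their variances and their information about $\phi$.*

The model is

$$Y_i\mid U\ \text{ independent with density } f(\cdot\,;\eta_i,\phi),\quad 1\le i\le N,\qquad \eta=X\beta+Z(\vartheta)U.\tag{2}$$

The matrices $X$ and $Z(\vartheta)$ are non-random, or are conditioned upon. The vector $U$ has any length and a known distribution with $E\exp(v^TU)\le\exp(\|v\|^2/2)$ for all $v$. The usual model, with design matrix $Z$ and $N(0,G(\vartheta))$ random effects, has $U\sim N(0,I)$ and $Z(\vartheta)=ZG(\vartheta)^{1/2}$.

Put $\theta=(\beta,\vartheta)\in\Theta$ and $\omega=(\theta,\phi)$, and let $k$ be the dimension of $\omega$. The marginal density and log-likelihood are

$$p_\omega(y)=E_U\prod_{i=1}^N f(y_i;\eta_i,\phi),\qquad \ell(\omega)=\log p_\omega(Y).$$

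Let $(\widehat\theta,\widehat\phi)$ be any global maximizer of $\ell$ over $\Theta\times\Phi$. The true value $\omega^0=(\theta^0,\phi^0)$, the design, $\Theta$ and the law of $U$ may all change with $N$.

## 3 Main Result

Let $\eta^0$ be the realized linear predictor. An observer who knew $\eta^0$ would have the following score, information and quadratic log-likelihood approximation:

$$S\equiv\sum_{i=1}^N s(Y_i;\eta_i^0,\phi^0),\qquad \mathcal I\equiv\sum_{i=1}^N\iota(\eta_i^0,\phi^0),\qquad Q(\phi)\equiv S(\phi-\phi^0)-\tfrac12\mathcal I(\phi-\phi^0)^2.$$

Throughout, $C$ denotes a constant that does not depend on $N$. A function on $\mathbb R\times\Phi$ is *moderate* if its absolute value is at most $Ce^{C|t|}$ for some $C$. Let $\sigma_1(\vartheta)\ge\sigma_2(\vartheta)\ge\cdots$ be the singular values of $Z(\vartheta)$. We impose three conditions.

**(A1)** On a fixed support, $f$ is positive, smooth in $(t,\phi)$ and bounded in $(t,\phi)$ for each $y$. It satisfies (1), $E(s)=0$ and $\iota=-E(\partial_\phi s)$. The functions $\mu'$, $V$, $\partial_\phi V$ and $\iota$ are positive with moderate reciprocals. The functions $\mu$ and $V$ and all their partial derivatives are moderate. So are
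$$E|Y|^r\quad\text{and}\quad E\sup_{\phi'\in\Phi}|\partial_\phi^j\log f(Y;t,\phi')|^r,\qquad j=1,2,3,\quad r\ge1,$$
where $Y\sim f(\cdot\,;t,\phi)$.

**(A2)** The set $\Theta$ is a closed box in $[-C,C]^{k-1}$, and $\phi^0$ is bounded away from the ends of $\Phi$. On $\Theta$, the entries of $X\beta$ and the Euclidean norms of the rows of $Z(\vartheta)$ are bounded by $C$, and
$$\|X(\beta-\beta')\|+\|Z(\vartheta)-Z(\vartheta')\|_F\le N^C\|\theta-\theta'\|_\infty^{1/2}.$$

**(A3)** The dimension $k$ is fixed and, for some fixed $\varepsilon>0$ and all $\vartheta$,
$$\sum_{j>N^{1-\varepsilon}}\sigma_j(\vartheta)^2\le N^{1/2-\varepsilon}.$$

**Theorem 1.** *Under (A1)–(A3) the following hold as $N\to\infty$.*

*(a)* $\ \mathcal I^{1/2}(\widehat\phi-\phi^0)=\mathcal I^{-1/2}S+o_P(1)\xrightarrow{\mathcal D}N(0,1)$.

*(b)* $\ 2\{\ell(\widehat\theta,\widehat\phi)-\max_\theta\ell(\theta,\phi^0)\}\xrightarrow{\mathcal D}\chi^2_1$.

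*(c) For every $c>0$,*
$$\ell(\theta,\phi')-\ell(\theta,\phi)=Q(\phi')-Q(\phi)+o_P(1),$$
*uniformly over $\phi,\phi'$ within $c\,\mathcal I^{-1/2}$ of $\phi^0$ and over all $\theta\in\Theta$ with $\ell(\theta,\phi)\ge\ell(\omega^0)-c$.*

Section S.2 contains the proof, and Section S.4 verifies (A1) for Table 1. We make several remarks.

1. Condition (A3) holds whenever $k$ is fixed and there are at most $N^{1-\varepsilon}$ random effects. Any fixed number of nested or crossed factors, with random slopes on bounded predictors, is therefore covered if the total number of levels is $O(N^{1-\varepsilon})$. There may be singleton groups, dominant groups and any pattern of empty cells.

2. Full rank effects are allowed. Take a centered Gaussian field $W$ with bounded variance at arbitrary sites in $[0,1]^d$, and suppose that $E\{W(x)-W(x')\}^2\le C\|x-x'\|^{2\nu}$. Approximation by constants on $q$ equal cubes gives $\sum_{j>q}\sigma_j^2\le CNq^{-2\nu/d}$. Hence (A3) holds if $\nu>d/4$. This includes Matérn fields in the plane with fixed smoothness above $1/2$. For $d=1$, the same threshold occurs in variance estimation for nonparametric regression (Wang *et al.*, 2008).

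3. Nothing is assumed about the information on $\theta$. Covariance matrices may be singular or nearly so, a factor may have only two levels, and $\widehat\theta$ may be inconsistent.

4. Part (c) is a form of asymptotic orthogonality that remains meaningful when $\widehat\theta$ has no limit distribution. It says that every $\theta$ that fits the data gives the same local likelihood for $\phi$.

5. The theorem concerns the exact likelihood of a correctly specified model, and it gives no limit distribution for $\widehat\theta$. In the two-level model it needs $n$ to grow at least like some power of $m$. The two-level theorems cited in Section 1 permit slower growth. Section 5 reduces our requirement to $n/\log N\to\infty$ for Gaussian and Gamma responses.

## 4 Asymptotically Valid Inference

For the first three families of Table 1 we have $\mathcal I=N\iota(\phi^0)$. Part (a) then gives the $100(1-\alpha)\%$ confidence interval

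$$\widehat\phi\pm z_{1-\alpha/2}\{N\iota(\widehat\phi)\}^{-1/2},$$

where $z_{1-\alpha/2}$ is a standard normal quantile. This is the interval of Bhaskaran & Wand (2022), with $N$ in place of $mn$. It is thus valid for crossed, multilevel and spatial models without alteration.

For Tweedie and Negative Binomial responses, $\mathcal I$ depends on the unobserved effects. Part (b) shows that the profile likelihood set

$$\Big\{\phi:\ 2\{\ell(\widehat\theta,\widehat\phi)-\max_\theta\ell(\theta,\phi)\}\le z_{1-\alpha/2}^2\Big\}$$

has asymptotic coverage $1-\alpha$, so $\mathcal I$ need not be estimated.

Theorem 1 holds along every sequence of designs and true values. Both coverage statements are therefore uniform over $\theta^0\in\Theta$, and over all designs that satisfy (A2) and (A3) with given constants.

## 5 Extension to a Diverging Number of Parameters

For two of the families we can weaken the rank condition and let $k$ grow.

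**Theorem 2.** *Let the response be Gaussian with identity link or Gamma with log link, and assume (A2). Suppose that the columns of $X$ and of every $Z(\vartheta)$ lie in one subspace of dimension $q$, and that*

$$(q+k\log N)\,k\log N=o(N).\tag{3}$$

*Then conclusion (a) of Theorem 1 holds.*

The proof is in Section S.3. For fixed $k$, condition (3) is $q=o(N/\log N)$.

## 6 Sharpness of the Conditions

Each example has Gaussian responses, the identity link and no fixed effects, and each satisfies (A1) and (A2).

*The exponent $1$ in (A3).* Take $N/n$ groups of fixed size $n\ge2$, with a random intercept whose variance is interior to its range. With probability tending to one, $\widehat\phi$ is the within-group mean square. Its asymptotic variance is $n/(n-1)$ times $\mathcal I^{-1}$. Thus (a) can fail when the rank is any fixed fraction of $N$, however small.

*The exponent $1/2$ in (A3).* Take $Z(\vartheta)=\vartheta N^{-1/4}I_N$ with $\vartheta\in[0,1]$, so that $\sum_j\sigma_j^2\le N^{1/2}$. The parameter values $(\vartheta,\phi)=(1,1)$ and $(0,1+N^{-1/2})$ give the same law for $Y$. No estimator can satisfy (a) at both.

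*The product $qk$ in (3).* Let $N=m^3$, and divide the first $q=m^2$ observations into $m$ blocks of size $m$. Give each observation in block $j$ its own $N(0,\vartheta_j^2)$ effect, with $\vartheta_j\in[0,1]$. Then $qk\sim N$. Let $\vartheta^0=0$ and $\phi^0=1$, and let $v_j$ be the mean of $Y_i^2$ over block $j$. With probability tending to one, $\max_jv_j\le1+\min\Phi$. In that case $2\phi^2$ times the derivative of the profile log-likelihood is

$$\sum_{i>q}(Y_i^2-\phi)+m\sum_{j=1}^m\min(0,v_j-\phi).$$

This has slope between $-N$ and $-(N-q)$. At $\phi=1$ its second term has mean $-(N/\pi)^{1/2}\{1+o(1)\}$ and variance at most $2q$. Hence $N^{1/2}(\widehat\phi-1)\xrightarrow{\mathcal D}N(-\pi^{-1/2},2)$. The requirement on $qk$ is therefore sharp up to the logarithm.

---

# Supplement

## S.1 Introduction

Section S.2 proves Theorem 1. Section S.3 proves Theorem 2, and Section S.4 checks (A1) for the families of Table 1.

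## S.2 Proof of Theorem 1

We first approximate sums of the form $\sum_ig(Y_i,\eta_i)$ by statistics that do not involve $\eta$. We then discretize the parameter space and use these statistics to compare likelihood values. They serve only the proof and need never be computed.

### S.2.1 Notation

Decreasing $\varepsilon$ weakens (A3), so assume $\varepsilon\le1/4$. Put

$$M\equiv(\log N)^{3/4},\qquad\rho\equiv N^{(1-\varepsilon)/4},\qquad\delta\equiv N^{-\varepsilon/16}.$$

Fix an integer $K\ge16/\varepsilon$, so that $\delta^K\le1/N$. The symbol $\kappa$ denotes a non-random quantity of size $N^{o(1)}$, which may change between occurrences. A moderate function is bounded by $\kappa$ for $|t|\le M+1$. We take $N$ large throughout.

An event is *negligible* if its probability is $O(N^{-A})$ for every $A$. For non-random $x>0$, write $\xi\prec x$ if

$$(E|\xi|^r)^{1/r}\le C_{r,\gamma}N^\gamma x\quad\text{for all } r\ge1,\ \gamma>0.$$

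This is a moment version of the stochastic domination notation of random matrix theory. All such bounds are uniform in the indices and parameters present. We use three facts.

- The relation $\prec$ is preserved by sums, products of boundedly many factors, maxima of polynomially many terms and conditional expectations.
- If $\xi\prec x$, then $\{|\xi|>N^\gamma x\}$ is negligible for each $\gamma>0$. A variable that is $\prec N^C$ and vanishes off a negligible event is $\prec N^{-A}$ for every $A$.
- If the $\xi_i\prec1$ are independent and centered, and $w$ is independent of them with $\|w\|\prec x$, then
$$\sum_iw_i\xi_i\prec x.\tag{S.1}$$
This follows from the Marcinkiewicz–Zygmund inequality, applied conditionally on $w$.

### S.2.2 Approximation of Sums Involving the Linear Predictor

Call $g(y,t)$ *admissible* if $|\partial_t^jg(y,t)|\le C_j(1+y^2)e^{C_j|t|}$ for every $j\ge1$. For a subspace $L\subset\mathbb R^N$ let

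$$\mathcal E(L)\equiv\{\eta:\ \|\eta\|_\infty\le M,\ \operatorname{dist}(\eta,L)\le\rho\}.$$

**Proposition S.1.** *Let $\dim L\le C\rho^4$. There are a set $\mathcal R\subset\{1,\ldots,N\}$ with $N-|\mathcal R|\prec N^{1-\varepsilon/2}$ and, for each admissible $g$, a statistic $T(g)$ determined by $Y$, $L$ and $g$, with the following property. If the $Y_i\sim f(\cdot\,;\eta_i,\phi)$ are independent, with non-random $\eta\in\mathcal E(L)$ and $\phi\in\Phi$, then*

$$T(g)-\sum_{i\in\mathcal R}g(Y_i,\eta_i)\prec\begin{cases}N^{3/4}&\text{always},\\ N^{1/2-\varepsilon/2}&\text{if } E\,\partial_tg(Y_i,\eta_i)=0\text{ for all } i.\end{cases}$$

*Also, $|T(g)|\le\sum_i\{|g(Y_i,0)|+\kappa(1+Y_i^2)\}$ for every $Y$.*

The proof occupies the rest of this subsection.

#### S.2.2.1 Removal of High Leverage Observations

Let $q=\dim L$, and let $x_i^T$ be the rows of an $N\times q$ matrix whose columns are an orthonormal basis of $L$. Put $G_{\mathcal R}=N^{-2}I+\sum_{i\in\mathcal R}x_ix_i^T$. Start with $\mathcal R=\{1,\ldots,N\}$. While some $i\in\mathcal R$ has $x_i^TG_{\mathcal R}^{-1}x_i>\delta^8$, delete one such $i$.

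We count deletions by a determinant argument of the kind used in row sampling (Cohen *et al.*, 2016). Each deletion multiplies $\det G_{\mathcal R}$ by at most $1-\delta^8$, and this determinant stays between $N^{-2q}$ and $(1+N^{-2})^q$. So there are at most $q\delta^{-8}\log(1+N^2)\prec N^{1-\varepsilon/2}$ deletions. For the rest of the subsection, vectors are indexed by the final set $\mathcal R$.

Consider the matrix of retained rows. Let the columns of $B$ be its left singular vectors with singular value at least $1/N$. Let $b_i^T$ be the rows of $B$, and $L'$ its column space. The singular value decomposition gives

$$\|b_i\|^2\le2x_i^TG_{\mathcal R}^{-1}x_i\le2\delta^8,\qquad\operatorname{dist}(\eta,L')\le\rho+MN^{-1/2}\le2\rho.\tag{S.2}$$

For any fixed $J$, the set $\mathcal R$ can be partitioned into $J$ *folds* $F$, each with

$$\sum_{i\in F}b_ib_i^T\succeq I/(2J).\tag{S.3}$$

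To see this, use the matrix Chernoff inequality (Tropp, 2012): a sum of independent positive semidefinite matrices of order at most $q$ and norm at most $h$, with mean $\lambda I$, has an eigenvalue below $\lambda/2$ with probability at most $qe^{-\lambda/(8h)}$. A uniformly random assignment to folds thus violates (S.3) with probability at most $Jq\exp\{-1/(16J\delta^8)\}<1$. We fix a partition satisfying (S.3), with $J$ specified below.

#### S.2.2.2 Accuracy and a Taylor Identity

An *estimator* is a vector $t\in[-M-1,M+1]^{\mathcal R}$ computed from the responses in some folds. It has *accuracy* $\tau$ if its error can be written as $e\equiv t-\eta=a+z$, where $a$ and $z$ are functions of those responses and of $\eta$, and

$$a\in L',\qquad v^Ta\prec1\ \text{ for all non-random unit vectors } v,\qquad\|z\|\prec\tau.$$

Using (S.2) and $\dim L'\le C\rho^4$, we then have

$$\|a\|_\infty\prec\delta^4,\qquad\|a\|\prec\rho^2,\qquad\|e\|_\infty+\|z\|_\infty\prec1.$$

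Moreover, if $w$ is independent of those responses and $\|w\|\prec x$, then

$$w^Ta\prec x,\qquad w^Te\prec x(1+\tau).\tag{S.4}$$

Let $t^0,\ldots,t^K$ be estimators computed from disjoint sets of folds, with errors $e^j=a^j+z^j$. For a smooth function $G$ define

$$\mathcal T_iG\equiv\sum_{D\subset\{1,\ldots,K\}}c_{|D|}\,G^{(|D|)}(t_i^0)\prod_{j\in D}(t_i^j-t_i^0),\qquad c_l\equiv\frac{(K-l)!}{K!}.$$

This is a symmetrized form of the estimator of Koltchinskii & Li (2023). If $\pi_i$ is the degree $K$ Taylor polynomial of $G$ at $t_i^0$, then

$$\mathcal T_iG=\sum_Dc_{|D|}\,\pi_i^{(|D|)}(\eta_i)\prod_{j\in D}e_i^j.\tag{S.5}$$

Indeed, $x\mapsto\sum_Dc_{|D|}\pi_i^{(|D|)}(x)\prod_{j\in D}(t_i^j-x)$ has zero derivative, because $c_l=(K-l)c_{l+1}$ for $l<K$ and $\pi_i^{(K+1)}=0$. Evaluating it at $t_i^0$ and at $\eta_i$ gives (S.5).

#### S.2.2.3 Improvement of Accuracy

The remainders $z^j$ may be large at unknown coordinates, where Taylor expansion is of no use. The median in the next proof limits the effect of such coordinates.

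**Lemma S.1.** *If $t^0,\ldots,t^K$ have accuracy $\tau$, then they and one further fold $F$ yield an estimator of accuracy $\delta\tau+\rho$.*

*Proof.* In this proof, continue $\mu$ linearly outside $[-M-1,M+1]$. Put $\bar t=K^{-1}\sum_{j=1}^Kt^j$ and

$$m_i(x)\equiv\mathcal T_i\mu+\mu'(t_i^0)(x-\bar t_i),\qquad\Psi_i(x)\equiv\operatorname{median}\{\mu(x)-\delta^3,\ m_i(x),\ \mu(x)+\delta^3\}.$$

All difference quotients of $\Psi_i$ lie in $[1/\kappa,\kappa]$, since this is true of the three functions in the median. By (S.3), the equation $\sum_{i\in F}b_i\{Y_i-\Psi_i(x_i)\}=0$ is the stationarity condition of a strongly concave function of $x\in L'$. It has a unique solution $\widehat x$, and

$$\|\widehat x-x\|\le\kappa\Big\|\sum_{i\in F}b_i\{Y_i-\Psi_i(x_i)\}\Big\|\quad\text{for all } x\in L'.\tag{S.6}$$

The new estimator $t$ is $\widehat x$ with its entries clipped to $[-M-1,M+1]$.

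We first define its component $a$. By (S.5) with $G=\mu$,

$$m_i(\eta_i)=\pi_i(\eta_i)+\sum_{D\ne\emptyset}w_{Di}\prod_{j\in D}e_i^j,\tag{S.7}$$

where $w_{Di}$ depends on the data only through $t^0$, and $|w_{Di}|\le\kappa$. If $|D|=1$ then $w_{Di}=\{\pi_i'(\eta_i)-\pi_i'(t_i^0)\}/K$, so $|w_{Di}|\le\kappa|e_i^0|$. Put

$$\zeta_i\equiv\sum_{D\ne\emptyset}w_{Di}\prod_{j\in D}a_i^j,\qquad a\equiv B\Big\{\sum_{i\in F}\mu'(t_i^0)b_ib_i^T\Big\}^{-1}\sum_{i\in F}b_i\{Y_i-\mu(\eta_i)-\zeta_i\}.$$

For a unit vector $v$ we have $v^Ta=\sum_{i\in F}\widetilde v_i\{Y_i-\mu(\eta_i)-\zeta_i\}$, where $\widetilde v$ is a function of $t^0$ and $\|\widetilde v\|\le\kappa$. The terms $Y_i-\mu(\eta_i)$ contribute $\prec1$ by (S.1). For the term indexed by $D$, choose $j\in D$ and apply (S.4) to $a^j$. Its coefficient vector is independent of it and has norm $\prec1$. Hence $v^Ta\prec1$. Also $\|a\|_\infty+\|\zeta\|_\infty\prec\delta^4$.

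It remains to bound $t-\eta-a$. Let

$$R_i\equiv\Psi_i(\eta_i+a_i)-\mu(\eta_i)-\zeta_i-\mu'(t_i^0)a_i.$$

The definition of $a$ gives $\sum_{i\in F}b_i\{Y_i-\Psi_i(\eta_i+a_i)\}=-\sum_{i\in F}b_iR_i$, which has norm at most $\|R\|$. Apply (S.6) with $x$ equal to $a$ plus the projection of $\eta$ on $L'$. By (S.2) and the Lipschitz bound on $\Psi_i$,

$$\|\widehat x-\eta-a\|\le\kappa(\|R\|+\rho).$$

Off a negligible event, all entries of $a,\zeta,a^0,\ldots,a^K$ are at most $\delta^3$ in absolute value. Work on this event, and put $z_i^*=\max_{0\le j\le K}|z_i^j|$.

*Case $z_i^*>\delta^2$.* Since $|\Psi_i-\mu|\le\delta^3$, we have $|R_i|\le\kappa\delta^3\le\kappa\delta z_i^*$.

*Case $z_i^*\le\delta^2$.* Now $|e_i^j|\le2\delta^2$ for all $j$. Equation (S.7) gives $|m_i(\eta_i)-\mu(\eta_i)|\le\kappa\delta^4$, and therefore

$$|m_i(\eta_i+a_i)-\mu(\eta_i+a_i)|\le\kappa\delta^4<\delta^3.$$

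So the median at $\eta_i+a_i$ equals $m_i$, and

$$|R_i|=\Big|\pi_i(\eta_i)-\mu(\eta_i)+\sum_{D\ne\emptyset}w_{Di}\Big(\prod_{j\in D}e_i^j-\prod_{j\in D}a_i^j\Big)\Big|\le\kappa(\delta^{2K+2}+\delta^2z_i^*).$$

The two cases give $\|R\|\le\kappa(1+\delta\sum_j\|z^j\|)$. On the same event, $\eta+a$ lies in the clipping box, so clipping does not increase the distance to it. Finally, $\|t-\eta-a\|\prec N^{1/2}$ without restriction, so the negligible event does not matter. Thus $\|t-\eta-a\|\prec\delta\tau+\rho$. ∎

The estimator $t=0$ uses no data and has accuracy $N^{1/2}$. Apply Lemma S.1 recursively to depth $K$, using disjoint folds in different branches. This gives an estimator of accuracy $\rho$ from $J_K$ folds, where $J_0=0$ and $J_{l+1}=(K+1)J_l+1$. We take $J=2(K+1)J_K$, which does not depend on $N$.

#### S.2.2.4 Assembly of the Statistic

Split the folds equally into two halves. For the observations in either half, form $\mathcal T_i$ from $K+1$ estimators of accuracy $\rho$ computed on disjoint folds of the other half. Write $g_i=g(Y_i,\cdot)$ and put

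$$T(g)\equiv\sum_{i\in\mathcal R}\mathcal T_ig_i.$$

The deterministic bound on $T(g)$ follows from admissibility. For the error bound, sum (S.5) over one half. On $[-M-1,M+1]$, the derivatives of the $g_i$ of orders $1,\ldots,K+1$ are bounded by $\kappa\max_i(1+Y_i^2)\prec1$.

*The term $D=\emptyset$.* Taylor's theorem gives
$$\sum_i|\pi_i(\eta_i)-g_i(\eta_i)|\prec N\delta^{4K+4}+\rho^2\prec\rho^2,$$
since $\sum_i|z_i^0|^{K+1}\le\|z^0\|_\infty^{K-1}\|z^0\|^2$.

*The terms $D=\{j\}$.* In the same way, the vector with entries $\pi_i'(\eta_i)-g_i'(\eta_i)$ has norm $\prec\rho$. It is independent of $e^j$, so it contributes $\prec\rho^2$ by (S.4). The remaining sum $\sum_ig_i'(\eta_i)e_i^j$ is $\prec N^{1/2}\rho\le N^{3/4}$ by (S.4). If the $g_i'(\eta_i)$ are centered, it is $\prec\rho^2$ by (S.1), since $\|e^j\|\prec\rho^2$.

*The terms with $|D|\ge2$.* Choose distinct $j,l\in D$. The sum has the form $\sum_iw_ie_i^je_i^l$, where $\|w\|_\infty\prec1$ and $w$ is independent of the folds used by $t^j$ and $t^l$. Write
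$$e_i^je_i^l=a_i^je_i^l+z_i^ja_i^l+z_i^jz_i^l.$$
By (S.4), the first two parts contribute $\prec\rho^2$ and $\prec\rho$. The third contributes $\prec\rho^2$ by the Cauchy–Schwarz inequality.

Since $\rho^2=N^{1/2-\varepsilon/2}$, Proposition S.1 is proved. ∎

### S.2.3 Discretization and Change of Measure

Let $P_\omega$ be the joint law of $(\eta,Y)$ under (2), and put $P_0=P_{\omega^0}$. Call $\omega$ *plausible* if $\ell(\omega)\ge\ell(\omega^0)-\log N$. The next lemma uses chaining on a root of the density, as in Ibragimov & Has'minskii (1981).

**Lemma S.2.** *Under the assumptions of either theorem, there are a product grid $\mathcal G\subset\Theta\times\Phi$ with $\log|\mathcal G|\le Ck\log N$ and a coordinatewise rounding $\omega\mapsto\omega^\circ\in\mathcal G$ with $\|\omega-\omega^\circ\|_\infty\le N^{-2}$, such that the following holds. With $P_0$-probability tending to one, $|\ell(\omega)-\ell(\omega^\circ)|\le1/N$ whenever $\omega$ or $\omega^\circ$ is plausible.*

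*Proof.* Put $r=4k$. Then $p_\omega(y)^{1/r}$ is the $L^r$ norm, over $U$, of $\prod_if(y_i;\eta_i,\phi)^{1/r}$. Given $U$, join the pairs $(\eta,\phi)$ and $(\eta',\phi')$ belonging to $\omega$ and $\omega'$ by a segment indexed by $\lambda\in[0,1]$. The reverse triangle inequality, differentiation along the segment and Jensen's inequality give

$$\int|p_\omega^{1/r}-p_{\omega'}^{1/r}|^r\,dy\le\int_0^1E_\lambda\Big|\sum_i\{(\eta_i'-\eta_i)\,\partial_t\log f_i+(\phi'-\phi)s_i\}\Big|^r\,d\lambda.$$

Here $dy$ is the dominating measure. Under $E_\lambda$, the responses are drawn and the scores are evaluated at the point $\lambda$ of the segment.

The $L^{2r}$ norm of $\eta_i'-\eta_i$ is at most $Cr^{1/2}N^C\|\omega-\omega'\|_\infty^{1/2}$. For fixed $k$, the scores have bounded $L^{2r}$ norms, by (A1) and the sub-Gaussian tails of the linear predictors. In Theorem 2, the scores are uniformly sub-exponential, so these norms are at most $Cr\le CN$. In both cases,

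$$\|p_\omega^{1/r}-p_{\omega'}^{1/r}\|_{L^r(dy)}\le N^C\|\omega-\omega'\|_\infty^{1/2}.$$

Divide each side of $\Theta\times\Phi$ into $2^j$ equal parts, and let $\omega_j$ be $\omega$ rounded down to this grid. The supremum over $\omega$ of $|p_{\omega_j}^{1/r}-p_{\omega_{j-1}}^{1/r}|$ is a maximum of at most $(2^j+1)^k$ terms. Its $L^r$ norm is therefore at most $N^C2^{-j/4}$.

Take $\omega^\circ=\omega_{j_0}$, where $j_0$ is a large multiple of $\log N$, and sum over $j>j_0$. Since $p_\omega(y)$ is continuous in $\omega$ by dominated convergence, $W\equiv\sup_\omega|p_\omega^{1/r}-p_{\omega^\circ}^{1/r}|$ has $L^r$ norm at most $N^{-5}$. Consequently,

$$P_0\{W(Y)>N^{-4}p_{\omega^0}(Y)^{1/r}\}\le N^{4r}\int W^r\,dy\le N^{-r}.$$

Off this event, if $\omega$ or $\omega^\circ$ is plausible, then $|\ell(\omega)-\ell(\omega^\circ)|\le2rN^{-4+1/r}\le1/N$. ∎

For any set $A$ of response vectors, the definition of plausibility gives

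$$P_0(Y\in A,\ \omega\text{ is plausible})\le N\,P_\omega(Y\in A).\tag{S.8}$$

For fixed $k$ the grid has polynomial size, so (S.8) yields the following *transfer principle*. Suppose that each $\omega\in\mathcal G$ is assigned a property of $Y$ whose failure is $P_\omega$-negligible. Then, with $P_0$-probability tending to one, the property holds for every plausible $\omega\in\mathcal G$.

### S.2.4 Comparison of Likelihood Values

Fix $\omega=(\theta,\phi)\in\mathcal G$. Let $L$ be spanned by the columns of $X$ and the leading $\lfloor N^{1-\varepsilon}\rfloor$ left singular vectors of both $Z(\vartheta)$ and $Z(\vartheta^0)$. Then $\dim L\le C\rho^4$.

Under either $P_\omega$ or $P_0$, condition (A3) gives $\operatorname{dist}(\eta,L)\prec N^{1/4-\varepsilon/2}$. Also, $\{\|\eta\|_\infty>M\}$ is negligible by (A2). So $\{\eta\notin\mathcal E(L)\}$ is negligible. For the two choices of $g$ below, both $T(g)$ and $\sum_i|g(Y_i,\eta_i)|$ are $\prec N$, by (A1) and the deterministic bound on $T(g)$. The error bounds of Proposition S.1 therefore hold unconditionally under both laws, **with the same statistic $T(g)$**.

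#### S.2.4.1 Preliminary Localization

Take $g(y,t)=\{y-\mu(t)\}^2-V(t,\phi)$. Proposition S.1 and (S.1) give

$$T(g)\prec N^{3/4}\ \text{ under } P_\omega,\qquad T(g)-\sum_{i\in\mathcal R}\{V(\eta_i,\phi^0)-V(\eta_i,\phi)\}\prec N^{3/4}\ \text{ under } P_0.$$

When $\|\eta\|_\infty\le M$, the last sum has absolute value at least $N|\phi-\phi^0|/\kappa$. Apply the transfer principle to the first bound and a union bound to the second. With probability tending to one,

$$|\phi-\phi^0|\le N^{-1/5}\quad\text{for every plausible }(\theta,\phi)\in\mathcal G.\tag{S.9}$$

#### S.2.4.2 A Lower Bound on Likelihood Increments

Let $\phi'\ne\phi$ be another grid value. Put

$$\Delta=\phi'-\phi,\qquad u=|\phi-\phi^0|+|\phi'-\phi^0|,\qquad\Lambda(\phi)=\sum_{i=1}^N\log f(Y_i;\eta_i,\phi).$$

Take $g(y,t)=\{\log f(y;t,\phi')-\log f(y;t,\phi)\}/\Delta$. By (1),

$$\partial_tg(y,t)=\{y-\mu(t)\}\,\mu'(t)\,\{V(t,\phi')^{-1}-V(t,\phi)^{-1}\}/\Delta.$$

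So $g$ is admissible, uniformly in $\phi$ and $\phi'$. Given $\eta$, the variable $\partial_tg(Y_i,\eta_i)$ is centered whichever dispersion generates the data.

The summand $g(Y_i,\eta_i)$ differs from the score $s$ at the generating dispersion, $\phi$ or $\phi^0$, by at most $u\sup_\Phi|\partial_\phi s|$. Hence (S.1) gives

$$\sum_{i\notin\mathcal R}g(Y_i,\eta_i)\prec N^{1/2-\varepsilon/4}+N^{1-\varepsilon/2}u.$$

Combine this with Proposition S.1 and $|\Delta|\le u$. Under both $P_\omega$ and $P_0$,

$$\xi\equiv\Lambda(\phi')-\Lambda(\phi)-\Delta\,T(g)\prec N^{-\varepsilon/4}(1+Nu^2).\tag{S.10}$$

Next we use the Jensen inequality that underlies the EM algorithm (Dempster *et al.*, 1977):

$$\ell(\theta,\phi')-\ell(\theta,\phi)=\log E_\omega\big\{e^{\Lambda(\phi')-\Lambda(\phi)}\,\big|\,Y\big\}\ge\Delta\,T(g)-E_\omega(|\xi|\mid Y).\tag{S.11}$$

Conditional expectations are defined by Bayes' formula, so this holds for every $Y$. The last term is a function of $Y$ that obeys the bound (S.10) under $P_\omega$. The transfer principle controls it at all plausible grid points, simultaneously for all grid values $\phi'$.

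Under $P_0$, (S.10) and a union bound let us replace $\Delta\,T(g)$ by $\Lambda(\phi')-\Lambda(\phi)$, now evaluated at $\eta^0$. For $|x|\le N^{-1/5}$, Taylor's theorem, (A1) and (S.1) give

$$\Lambda(\phi^0+x)-\Lambda(\phi^0)-Q(\phi^0+x)\prec N^{1/2}x^2+N|x|^3\prec N^{4/5}x^2.$$

Together with (S.9), this shows that, with probability tending to one,

$$\ell(\theta,\phi')-\ell(\theta,\phi)\ge Q(\phi')-Q(\phi)-N^{-\varepsilon/5}(1+Nu^2)\tag{S.12}$$

for all plausible $(\theta,\phi)\in\mathcal G$ and all grid values $\phi'$ with $|\phi'-\phi^0|\le N^{-1/5}$.

### S.2.5 Final Steps

When $\|\eta^0\|_\infty\le M$ we have $N/\kappa\le\mathcal I\le\kappa N$. Given such an $\eta^0$, the third absolute moments of the summands of $S$ total at most $\kappa N$. Lyapunov's theorem, applied conditionally, gives $\mathcal I^{-1/2}S\xrightarrow{\mathcal D}N(0,1)$. The statements below hold with probability tending to one.

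*Part (c).* For dispersion values within $c\,\mathcal I^{-1/2}$ of $\phi^0$, and for their roundings, we have $Q=O_P(1)$ and $Nu^2\le\kappa$ uniformly. Rounding changes $Q$ by $o_P(1)$.

Suppose that $\ell(\theta,\phi)\ge\ell(\omega^0)-c$. Lemma S.2 gives $\ell(\theta^\circ,\phi^\circ)\ge\ell(\omega^0)-c-1$. Then (S.12) shows that $(\theta^\circ,\phi'^\circ)$ is also plausible. So (S.12) applies again, with $\phi^\circ$ and $\phi'^\circ$ exchanged. The two inequalities give (c) at the rounded points, and Lemma S.2 removes the rounding.

*Part (a).* By Lemma S.2, the rounded maximizer is plausible and its log-likelihood is within $1/N$ of the maximum. Apply (S.12) there, with $\phi'$ the rounding of $\phi^0$. Writing $x=\widehat\phi^{\,\circ}-\phi^0$, we obtain

$$\tfrac12\mathcal Ix^2-Sx\le2N^{1-\varepsilon/5}x^2+o_P(1).$$

Since $\mathcal I\ge N/\kappa$, this gives $\mathcal I^{1/2}(\widehat\phi-\phi^0)=O_P(1)$.

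The maximizer of $Q$ is $\widetilde\phi=\phi^0+S/\mathcal I$, and $\mathcal I^{1/2}(\widetilde\phi-\phi^0)=O_P(1)$ as well. Part (c), with $c$ arbitrarily large, gives

$$0\ge\ell(\widehat\theta,\widetilde\phi)-\ell(\widehat\theta,\widehat\phi)=\tfrac12\mathcal I(\widehat\phi-\widetilde\phi)^2+o_P(1).$$

This proves (a).

*Part (b).* Let $\bar\theta$ maximize $\ell(\cdot,\phi^0)$. Both $(\bar\theta,\phi^0)$ and $(\widehat\theta,\widehat\phi)$ have log-likelihood at least $\ell(\omega^0)$, and

$$\ell(\bar\theta,\widetilde\phi)-\ell(\bar\theta,\phi^0)\le\ell(\widehat\theta,\widehat\phi)-\ell(\bar\theta,\phi^0)\le\ell(\widehat\theta,\widehat\phi)-\ell(\widehat\theta,\phi^0).$$

By (a) and (c), both outer expressions equal $S^2/(2\mathcal I)+o_P(1)$. This completes the proof of Theorem 1. ∎

## S.3 Proof of Theorem 2

We replace Proposition S.1 by the following result of Fradelizi *et al.* (2016). If $W$ has a log-concave density $w$ on $\mathbb R^q$ and $\Xi=-\log w(W)$, then

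$$\operatorname{Var}(\Xi)\le q,\qquad\log Ee^{\lambda(\Xi-E\Xi)}\le q\{-\lambda-\log(1-\lambda)\}\le q\lambda^2\quad\text{for }|\lambda|\le\tfrac12.\tag{S.13}$$

Let $\psi=1/\phi$. Put $v=Y$ in the Gaussian case and $v=(\log Y_i)$ in the Gamma case. The vector $\xi=v-\eta$ is independent of $\eta$ and has density $\exp\{-\psi H(\xi)-NA(\psi)\}$, where

$$H(\xi)=\tfrac12\sum_i\xi_i^2\quad\text{or}\quad H(\xi)=\sum_i(e^{\xi_i}-\xi_i),$$

respectively. The function $H$ is convex, and $A$ is smooth with $A''>0$.

Let $L$ be the subspace in the theorem. Let $h_\psi(v)$ be the mean of $H(v-z)$ when $z$ has density proportional to $e^{-\psi H(v-z)}$ on $L$. This statistic is invariant under translation of $v$ by $L$. Under $P_\omega$ it therefore equals the conditional mean of $H(\xi)$ given the projection of $\xi$ on $L^\perp$. That conditional law is log-concave in dimension $q$, so (S.13) applies to $\psi\{H(\xi)-h_\psi(v)\}$.

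Define $\Gamma(\psi)=-h_\psi(v)-NA'(\psi)$. The derivative of $-h_\psi(v)$ in $\psi$ is the variance of $H(v-z)$, which lies in $[0,q/\psi^2]$. Hence

$$\Gamma'(\psi)=-NA''(\psi)+O(q),\qquad\Gamma(\psi^0)=-H(\xi)-NA'(\psi^0)+O_P(q^{1/2}).\tag{S.14}$$

The first relation is uniform in $\psi$ and $v$, and the second holds under $P_0$.

Put $R_\omega=E_\omega\{|H(\xi)-h_\psi(v)|\mid Y\}$. By (S.13) and Jensen's inequality, $E_\omega e^{\lambda\psi R_\omega}\le2e^{q\lambda^2}$ for $0\le\lambda\le\frac12$. Thus

$$P_\omega\big[R_\omega>C\{(qx)^{1/2}+x\}\big]\le2e^{-x},\qquad x>0.$$

Take $x$ to be a large multiple of $k\log N$, and sum (S.8) over $\mathcal G$. By (3), there is a non-random $r_N=o(N^{1/2})$ such that, with probability tending to one, $R_\omega\le r_N$ at every plausible grid point.

Regard $\ell$ as a function of $(\theta,\psi)$. As in (S.11), for every feasible step $\Delta$,

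$$\ell(\theta,\psi+\Delta)-\ell(\theta,\psi)\ge\Delta\,\Gamma(\psi)-|\Delta|R_\omega-CN\Delta^2.$$

At the rounded maximizer, with $\psi=\psi^\circ\equiv1/\widehat\phi^{\,\circ}$, the left side is at most $1/N$. Taking $\Delta=\pm1/N$ gives $\pm\Gamma(\psi^\circ)\le r_N+C$ whenever the step is feasible.

If $\psi^\circ$ were within $1/N$ of an end of its range, the inward step would be feasible and its inequality would contradict (S.14). Hence both steps are feasible with probability tending to one, and $\Gamma(\psi^\circ)=o_P(N^{1/2})$. The mean value theorem and (S.14) now give

$$\psi^\circ-\psi^0=\frac{-H(\xi)-NA'(\psi^0)}{NA''(\psi^0)}+o_P(N^{-1/2}).$$

The numerator and denominator are the score and information for $\psi$ when $\eta^0$ is known. Transforming to $\phi$ and applying the central limit theorem proves Theorem 2. ∎

## S.4 Verification of (A1)

For the families and links of Section 2, equation (1), smoothness, boundedness of $f$ and the conditions on $\mu$ and $V$ follow from the explicit densities. Each cumulant of $Y$ is $V$ times the $\mu$-derivative of the preceding one, so the moments of $Y$ are moderate. We next bound the $\phi$-derivatives.

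*Gaussian, Gamma and Inverse Gaussian.* Apart from a function of $y$ and a function of $\phi$, $\log f$ is $-1/(2\phi)$ times the unit deviance. The law of the deviance is free of $t$, and its moments are bounded over $\phi\in\Phi$.

*Negative Binomial.* The part of $\log f$ that involves $\phi$ is
$$\sum_{0\le j<y}\log(1+j\phi)-(y+1/\phi)\log(1+\phi\mu).$$
Its first three $\phi$-derivatives are bounded by $C(1+y+\mu)$.

*Tweedie.* Put $\alpha=(2-p)/(p-1)$ and $z=c_py^\alpha\phi^{-1-\alpha}$, where $c_p>0$ depends only on $p$. The part of $\log f$ that involves $\phi$ is
$$\frac1\phi\Big(\frac{y\mu^{1-p}}{1-p}-\frac{\mu^{2-p}}{2-p}\Big)+1_{\{y>0\}}\log\sum_{n\ge1}\frac{z^n}{n!\,\Gamma(n\alpha)},$$
where $\Gamma$ is now the gamma function. Derivatives of the logarithm of the series with respect to $\log z$ are cumulants of the law on $n$ with weights proportional to its terms. The ratio of term $n+1$ to term $n$ is at most $Cz/n$. So $n-1$ is stochastically smaller than a Poisson variable with mean $Cz$, and the cumulants are polynomially bounded in $y$.

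These bounds give the remaining moment conditions. They also justify differentiation under the integral sign in $\phi$, which yields $E(s)=0$, $\iota=-E(\partial_\phi s)$ and $\partial_\phi V=E\{(Y-\mu)^2s\}$. The Cauchy–Schwarz inequality then gives $\iota\ge(\partial_\phi V)^2/E(Y-\mu)^4$, so $1/\iota$ is moderate.

## Additional References

Cohen, M.B., Musco, C. & Pachocki, J. (2016). Online row sampling. *Proceedings of APPROX/RANDOM 2016*.

Dempster, A.P., Laird, N.M. & Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, **39**.

Fradelizi, M., Madiman, M. & Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. arXiv:1508.04093.

Ibragimov, I.A. & Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* New York: Springer.

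Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**.
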